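# HOW MANY RUNNING AVERAGES DOES KERNEL REGRESSION NEED FOR STREAMING DATA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average kernel ridge regression (KRR) for block-wise streaming data keeps one running average of local estimators, so the regularization of a block is frozen once the block has been processed. We ask how far this can be undone by keeping $k$ running averages. We assume a source condition of order $\beta$, eigenvalues of order $j^{-1/\alpha}$, and block sizes of order $s^p$ with $p>1/(2\beta+\alpha-1)>0$. The KRR estimator of all the data can then be followed along the stream with relative squared error $\exp(-2\pi\sqrt{(2\beta+\alpha)k}+O(\log k))$, and no better. For the exact minimax risk, the answer depends on the growth of the blocks. If $p<1+4\beta/\alpha$, the smallest relative excess risk over all local algorithms has order $k^{-3}$. If $p>1+4\beta/\alpha$ and $\beta\ge\frac12$, finitely many running averages of nonlinear local estimators leave no asymptotic excess.

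**Keywords.** Learning theory; kernel ridge regression; streaming data; underregularization; Pinsker constant.

**AMS subject classifications.** 68T05; 68Q32; 62G08; 62C20.

## 1. Introduction

When data arrive in blocks and the stream has no known end, each block must be processed before one knows how much data will be combined with it. In nonparametric regression this matters, because the right amount of regularization depends on the total sample size.

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $H_K$, and put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. The KRR estimator of a sample $D$ is
$$f_{D,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.$$
At time $t$ we receive a block $D_t$ of $n_t$ new independent observations. Write $N_t=n_1+\dots+n_t$. Zheng, Sun and Wu [19] proposed the estimator
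$$F_t=\frac{N_{t-1}}{N_t}F_{t-1}+\frac{n_t}{N_t}f_{D_t,\lambda_t},\tag{1.1}$$
called BSD-AKRR, and proved capacity-independent optimal rates for it when the blocks grow. They stress what separates it from distributed KRR [18]. The distributed method regularizes every block according to the final sample size. In (1.1), block $s$ is regularized according to $N_s$, and afterwards only its scalar weight can change.

With several running averages, scalar weights can do more: a change of weights between differently regularized averages changes the regularization of blocks that are no longer accessible. We therefore call
$$S_0=0,\qquad S_t=A_tS_{t-1}+\mathbf f_t(D_t),\qquad F_t=c_t^\top S_t\tag{1.2}$$
a *$k$-average scheme*. Here $S_t$ is a column of $k$ functions, $A_t\in\mathbb R^{k\times k}$ and $c_t\in\mathbb R^k$ are deterministic, and the *local rule* $\mathbf f_t$ is any measurable map from the block to $(L^2_{\rho_X})^k$. A scheme is *linear* if its local rules are linear in the responses. To predict at a given point, a scheme carries $k$ numbers from one block to the next. BSD-AKRR is a linear scheme with $k=1$.

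We ask how large $k$ must be to remove the handicap of not knowing the final sample size. There are three answers.

(i) To follow the KRR estimator of all the data with relative squared error $\varepsilon$, the necessary and sufficient number of averages is $(1+o(1))\log^2(1/\varepsilon)/(4\pi^2(2\beta+\alpha))$.

(ii) To stay within a factor $1+\varepsilon$ of the minimax risk, linear schemes need a number of averages of exact order $\varepsilon^{-1/3}$. The same holds for all schemes if the blocks grow more slowly than an explicit power.

(iii) If the blocks grow faster than that power and $f_\rho\in H_K$, a fixed finite number of averages attains the asymptotic minimax risk exactly.

Section 2 states these results and compares them with earlier work. Section 3 analyzes the local estimators. Sections 4, 5 and 6 prove the three theorems.

## 2. Assumptions and main results

Fix $K$ and $\rho_X$. Let $L_Kf=\int K_xf(x)\,d\rho_X(x)$ have positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with eigenfunctions $e_j\in H_K$ that are orthonormal in $L^2_{\rho_X}$. We write $\|\cdot\|$ for the norms of $L^2_{\rho_X}$ and $\ell^2$.

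**ASSUMPTION 2.1.** *There are $0<\alpha<1$ and $c_0>0$ such that $j^{1/\alpha}\mu_j\to c_0$.*

**ASSUMPTION 2.2.** *For some $0<\beta\le1$ with $2\beta+\alpha>1$, the distribution $\rho$ belongs to the class $\mathcal P$ of distributions with marginal $\rho_X$ such that*
$$\operatorname{Var}(y|x)\le1,\qquad f_\rho=L_K^\beta g_\rho,\quad\|g_\rho\|\le1.$$

Other bounds on the variance and on $\|g_\rho\|$ reduce to these by rescaling $y$ and $K$. Put
$$\theta=\frac1{2\beta+\alpha},\qquad r=\beta\theta<\frac12,\qquad\gamma=\frac\alpha\beta,\qquad\lambda_t=N_t^{-\theta}.$$
The parameter $\lambda_t$ gives KRR the optimal rate $N_t^{-2r}$.

**ASSUMPTION 2.3.** *The ratio $n_s/s^p$ is bounded away from $0$ and $\infty$ for some $p>1/(2\beta+\alpha-1)$.*

This says that $n_t\lambda_t$ grows polynomially. The three assumptions hold throughout.

Our first benchmark is the estimator $G_t=f_{D_1\cup\dots\cup D_t,\lambda_t}$, which is recomputed from all the data at each time. Define
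$$\mathcal T_k=\inf\ \limsup_{t\to\infty}\ N_t^{2r}\sup_{\rho\in\mathcal P}\mathbf E\|F_t-G_t\|^2,$$
where the infimum runs over all $k$-average schemes.

**THEOREM 2.1.** *We have $\mathcal T_k>0$ for every $k$, and as $k\to\infty$,*
$$\log\frac1{\mathcal T_k}=2\pi\sqrt{(2\beta+\alpha)k}+O(\log k).$$
*This accuracy is attained with local rules that are linear combinations of KRR estimators. Their coefficients and regularization parameters depend only on $\alpha$, $\beta$, $k$ and the block sizes seen so far.*

Thus old blocks can be underregularized after the fact, to high accuracy and with few averages, but never perfectly.

Our second benchmark is the minimax risk itself. Set
$$b(N)=\Big(\frac{\gamma c_0^\alpha}{(\gamma+1)(\gamma+2)N}\Big)^{r},\qquad b_t=b(N_t),\qquad P_t=\Big(1+\frac2\gamma\Big)b_t^2.$$
This $P_t$ is Pinsker's risk [12]. No estimator based on $N_t$ observations has worst-case risk below $(1-o(1))P_t$; see Proposition 5.1. Define
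$$\mathcal R_t=\sup_{\rho\in\mathcal P}\mathbf E\|F_t-f_\rho\|^2,\qquad\mathcal C_k=\inf\ \limsup_{t\to\infty}\frac{\mathcal R_t}{P_t},$$
again over all $k$-average schemes. Let $\mathcal C_k^{\rm lin}$ be the infimum over linear schemes.

**THEOREM 2.2.** *There are constants $0<c<C$ such that for every $k\ge1$,*
$$1+ck^{-3}\le\mathcal C_k^{\rm lin}\le1+Ck^{-3}.$$
*If $p<1+4\beta/\alpha$, the same bounds hold for $\mathcal C_k$.*

In this range no finite number of averages is efficient, whatever is computed on the blocks. The next theorem shows that the threshold on $p$ is sharp when $\beta\ge\frac12$.

**THEOREM 2.3.** *If $\beta\ge\frac12$ and $p>1+4\beta/\alpha$, there are a finite $k_0$ and a $k_0$-average scheme with $\mathcal R_t/P_t\to1$. In particular, $\mathcal C_k=1<\mathcal C_k^{\rm lin}$ for all $k\ge k_0$.*

For example, take $K(x,x')=\min(x,x')$ on $[0,1]$, uniform inputs and $\beta=\frac12$. The excess has order $k^{-3}$ when $2<p<5$, and it vanishes for large $k$ when $p>5$.

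The threshold is the point where a single block becomes large enough to measure the energy of $f_\rho$ at the frequencies that matter for the whole stream. Above it, a block can identify the one sample size at which $f_\rho$ is hardest to learn, and prepare for that sample size.

All lower bounds allow the scheme to know $\rho_X$. The schemes constructed for Theorems 2.2 and 2.3 use this knowledge, whereas the scheme of Theorem 2.1 does not. We do not determine the least $k_0$, the behavior at $p=1+4\beta/\alpha$, or whether Theorem 2.3 extends to $\beta<\frac12$.

### 2.1. Connections and comparisons with recursive estimation

The analyses of averaged KRR in [15, 18, 19] concern rates, and rates do not detect the cost of frozen regularization. Constants have been studied for classical kernel smoothers. Hall and Patil [4], Mokkadem, Pelletier and Slaoui [10], and Kong and Xia [7] compare particular families of online smoothers with their batch versions.

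The closest work is that of Yang and Yao [17]. They keep statistics for $k$ candidate bandwidths, initialize new candidates from old ones, and bound the loss of efficiency relative to the batch local linear smoother by $O(1/k)$. Our first two constructions build on this idea. Several accumulators are also used for tail averaging in [8]. In our setting, Theorems 2.1 and 2.2 give much faster decay than $1/k$, with matching lower bounds over all weights and local rules. We know of no earlier lower bound in terms of $k$. Quan and Lin [13] study a different resource, the total storage needed for the optimal rate.

Several tools are classical. The rank argument comes from realization theory [5]. The nodes and Blaschke products in Section 4 follow Newman [11] and Ganelius [2]. The chi-square computation in Section 5 is Ingster's method [6]. Estimating the signal energy on frequency bands, as in Section 6, is due to Efromovich and Pinsker [1].

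## 3. Error expansion for local estimators

We write $a\preceq b$ if $a\le Cb$ with $C$ independent of $k,s,t$ and $\rho\in\mathcal P$. Constants $C_k$ may depend on $k$. Limits in $s$ or $t$ are taken with $k$ fixed and are uniform over $\mathcal P$. The symbol $\epsilon_s$ denotes a sequence tending to zero.

For $s\le t$ put $\tau=N_s/N_t$, and let $\operatorname{Av}[h_s]=\sum_{s\le t}\frac{n_s}{N_t}h_s$. Comparison with an integral gives, for $0\le c<1$,
$$\operatorname{Av}[\tau^{-c}1_{\tau\le\eta}]\le\frac{\eta^{1-c}}{1-c},\qquad\operatorname{Av}[\epsilon_s\tau^{-c}]\to0.\tag{3.1}$$

Put $u_j=\mu_j^{-\beta}$. The source condition reads $f_\rho=\sum_ja_je_j$ with $\sum_ju_j^2a_j^2\le1$. Let $d_t=N_tb_t^2$, a constant multiple of $N_t^{1-2r}=\lambda_t^{-\alpha}$. For bounded, piecewise continuous $\psi$ of bounded support, Assumption 2.1 gives
$$\frac1{d_t}\sum_j\psi(b_tu_j)\to\int\psi\,d\nu,\qquad d\nu=(\gamma+1)(\gamma+2)u^{\gamma-1}du.\tag{3.2}$$
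Note that $\int u(1-u)_+d\nu=1$ and $\int(1-u)_+^2d\nu=2/\gamma$.

For a sample $D$ of size $n$, let $Z_{D,j}=\frac1n\sum_{(x,y)\in D}(y-f_\rho(x))e_j(x)$. This variable is centered and has variance at most $1/n$. Define the remainder $R_{D,\lambda}$ by
$$f_{D,\lambda}=\sum_j\frac{\mu_j}{\mu_j+\lambda}(a_j+Z_{D,j})e_j+R_{D,\lambda}.\tag{3.3}$$

**LEMMA 3.1.** *Fix $C>0$ and a sufficiently small $\delta>0$. As $s\to\infty$, uniformly in $n_s/2\le n\le N_s$ and $N_s^{-(r+\delta)/\beta}\le\lambda\le C$,*
$$\|\mathbf ER_{D,\lambda}\|=o(\lambda^\beta),\qquad\mathbf E\|R_{D,\lambda}\|^2=o(d_s/n).$$

*Proof.* For small $\delta$, the product $n\lambda$ exceeds a positive power of $N_s$. Put $L_\lambda=L_K+\lambda I$ and $g=f_\rho-L_\lambda^{-1}L_Kf_\rho$, so that $\|g\|\le\lambda^\beta$. On $H_K$ define
$$\Xi=L_\lambda^{-1/2}\Big(L_K-\frac1n\sum_iK_{x_i}\otimes K_{x_i}\Big)L_\lambda^{-1/2},$$
$$W=L_\lambda^{-1/2}\frac1n\sum_i(y_i-f_\rho(x_i))K_{x_i},\qquad W'=L_\lambda^{-1/2}\Big(\frac1n\sum_ig(x_i)K_{x_i}-L_Kg\Big).$$
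The operator formula for KRR [14] gives
$$L_\lambda^{1/2}R_{D,\lambda}=\big((I-\Xi)^{-1}-I\big)W+(I-\Xi)^{-1}W'.$$
The first term is centered. We also have
$$\|f\|\le\|L_\lambda^{1/2}f\|_K,\qquad\mathbf E\|W\|_K^2\preceq\frac{\lambda^{-\alpha}}n,\qquad\mathbf E\|W'\|_K^2\preceq\frac{\lambda^{2\beta}}{n\lambda}.$$

We use the following Bernstein inequality [9, 16]. If $Y_i$ are independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le B$ and $\sum\mathbf EY_i^2\le V$, then for $z\ge\|V\|^{1/2}+B/3$,
$$\mathbf P\Big(\Big\|\sum Y_i\Big\|\ge z\Big)\preceq\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Bz/3}\Big).$$
Apply it to $\Xi$ with $B=\kappa^2/(n\lambda)$, $V=BL_KL_\lambda^{-1}$ and $z=\log n/\sqrt{n\lambda}$. Changing one input changes $\Xi$ by at most $B\le z$. Hence the probability of $\|\Xi\|>2z$ decays faster than any power of $n$, even conditionally on any one input.

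This event contributes negligibly, because $\|(I-\Xi)^{-1}\|\preceq n$, the conditional mean of $\|W\|_K^2$ given the inputs is at most $B$, and $\|W'\|_K^2\preceq\sum_ig(x_i)^2+n\|g\|^2$. Up to this contribution,
$$\|\mathbf ER_{D,\lambda}\|^2\preceq\frac{\lambda^{2\beta}}{n\lambda},\qquad n\mathbf E\|R_{D,\lambda}\|^2\preceq\lambda^{-\alpha}\frac{\log^2n}{n\lambda}+\lambda^{2\beta-1}.$$
Since $1-2\beta<\alpha$, the last expression is $o(d_s)$ for small $\delta$. ∎

Suppose that $R_{t,s}$, $s\le t$, are independent and satisfy
$$\|\mathbf ER_{t,s}\|\le\epsilon_s\tau^{-1/2}b_s,\qquad\mathbf E\|R_{t,s}\|^2\le\epsilon_s\tau^{-1}d_s/n_s.$$
Then (3.1) gives
$$\mathbf E\|\operatorname{Av}R_{t,s}\|^2\le b_t^2\big(\operatorname{Av}[\epsilon_s\tau^{-1/2-r}]\big)^2+b_t^2\operatorname{Av}[\epsilon_s\tau^{-2r}]=o(b_t^2).\tag{3.4}$$
In applications, finitely many initial blocks are absorbed in $\epsilon_s$, because $\lambda\|f_{D,\lambda}\|_K^2\le\frac1n\sum y_i^2$.

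A *filter* is a sequence of multipliers for the coefficients $a_j$. For filters $h=(h_s)_{s\le t}$ and a nonnegative sequence $\sigma$, put
$$\mathcal L(h,\sigma)=\sum_j\sigma_j(1-\operatorname{Av}h_{s,j})^2+\frac{\operatorname{Av}\|h_s\|^2}{N_t},\qquad Q(h,\sigma)=\sum_j\sigma_j(\operatorname{Av}h_{s,j})^2+\frac{\operatorname{Av}\|h_s\|^2}{N_t}.$$
Let $w(x)=x/(1+x)$ and $\Omega_T(\sigma)=T^{-1}\sum_jw(T\sigma_j)$. Completing the square yields
$$\mathcal L(h,\sigma)=\Omega_{N_t}(\sigma)+Q(h-w(N_t\sigma),\sigma).\tag{3.5}$$

**PROPOSITION 3.1.** *Let $\hat a_{s,j}=(1+\lambda/\mu_j)\langle f_{D_s,\lambda},e_j\rangle$ with $\lambda=N_s^{-(r+\delta)/\beta}$. Let $h_{t,s}$ be deterministic filters that are bounded by $2\tau^{-1/2}$ and vanish for $u_j>C_kN_s^{r+\delta}$. Uniformly over such filters, $F_t=\operatorname{Av}\sum_jh_{t,s,j}\hat a_{s,j}e_j$ satisfies*
$$\mathbf E\|F_t-f_\rho\|^2\le(1+o(1))\,\mathcal L\big(h,(a_j^2)\big)+o(b_t^2).$$
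*The same holds if $\hat a_s$ uses only $(1-\epsilon_s)n_s$ of the observations.*

*Proof.* Insert (3.3). The main terms have mean squared error at most $\mathcal L$. The factors $1+\lambda/\mu_j$ are bounded on the support of the filters, so the remainders satisfy (3.4). Using fewer observations multiplies the noise variance of block $s$ by a factor tending to one, and each fixed block contributes variance $O(1/N_t)=o(b_t^2)$. ∎

For lower bounds we attach filters to an arbitrary scheme. Let $\mathbf E_0$ refer to standard normal responses independent of the inputs. Whenever $\mathbf E_0\|F_t\|^2<\infty$, define
$$H_{t,s,j}=N_t\,\mathbf E_0\big[\langle F_t,e_j\rangle Z_{D_s,j}\big].\tag{3.6}$$

**LEMMA 3.2.** *For each $k$-average scheme and each $t_0$, there is a space $\mathcal V$ of sequences with $\dim\mathcal V\le k$ such that*
$$\operatorname{Av}\|H_{t,s}-\psi\|^2\ge\frac{N_{t_0}}{N_t}\operatorname{dist}(\psi,\mathcal V)^2$$
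*for all $\psi\in\ell^2$ and all $t\ge t_0$ for which (3.6) is defined. This remains true after restriction to any set of coordinates.*

*Proof.* By (1.2), $F_t$ is the sum of $c^\top S_{t_0}$, for some $c\in\mathbb R^k$, and a function of later blocks. By independence, both parts are square integrable. Therefore
$$\sum_{s\le t_0}\frac{n_s}{N_{t_0}}H_{t,s,j}=N_t\,\mathbf E_0\big[\langle c^\top S_{t_0},e_j\rangle Z_{D_1\cup\dots\cup D_{t_0},j}\big].$$
The expectation is linear in $c$ on the subspace where $c^\top S_{t_0}$ is square integrable. Take its range for $\mathcal V$ and apply Jensen's inequality to the blocks $s\le t_0$. ∎

## 4. Accuracy relative to the full-data estimator

Write $\ell_t=\log N_t$. The ridge filter for sample size $e^\ell$ and its normalization are
$$\phi_\ell(\mu)=\frac{\mu}{\mu+e^{-\theta\ell}},\qquad\varphi_\ell=e^{-(1/2-r)\ell}\phi_\ell.$$
Primes denote derivatives in $\ell$. We use the Hilbert norm $\|\psi\|_*^2=\int_0^\infty\psi(c_0v^{-1/\alpha})^2dv$. Rescaling $v$ and applying dominated convergence gives
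$$\sup_{\ell\le\ell_s+C_k}\int_0^\infty\big(\phi_\ell(\mu_{\lceil v\rceil})-\phi_\ell(c_0v^{-1/\alpha})\big)^2dv=o(d_s).\tag{4.1}$$
This lets us pass between $\|\cdot\|_*$ and sums over the eigenvalues.

Under the substitution $\mu=e^{-y}$, the family $\varphi_\ell$ is isometric, up to a constant, to the family of translates
$$g(y-\theta\ell)\in L^2(\mathbb R),\qquad g(y)=\frac{e^{\alpha y/2}}{1+e^y}.$$
In particular, its geometry is invariant under shifts of $\ell$.

**LEMMA 4.1.** *Let $m\ge2$ and $L=2\pi\sqrt{m/\theta}$. The following hold with constants independent of $m$.*

*(a) There are $z_1,\dots,z_m\in[0,L]$ such that the Gram matrix of the vectors $e^{-z_i/2}\varphi_{z_i}$ has least eigenvalue at least $ce^{-L}/m$.*

*(b) There is a set $\mathcal Z\ni0$ of at most $m+1$ reals such that the orthogonal projection $\Pi$ onto $\operatorname{span}\{\varphi_z:z\in\mathcal Z\}$ satisfies*
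$$\|(I-\Pi)\varphi_\ell\|_*+\|(I-\Pi)\varphi_\ell'\|_*\preceq\min\{1,m^Ce^{(\ell-L)/2}\},\qquad\ell\ge0.$$

*Proof.* The function $U(z)=\log\coth^2(\theta z/4)$ has integral $\omega=2\pi^2/\theta$ over $\mathbb R$. Put $z(x)=L-\sqrt{2\omega x}$ and $z_i=z(i)$. The map $z(\cdot)$ carries Lebesgue measure on $[0,m]$ to the density $(L-z)/\omega$ on $[0,L]$.

(a) The Fourier transform of $g$ satisfies
$$|\hat g(\xi)|^2=\frac{2\pi^2}{\cosh2\pi\xi-\cos\pi\alpha}\ge\frac{\pi^2}{\cosh2\pi\xi}.$$
Hence the Gram matrix dominates a constant multiple of
$$M=\Big[e^{-(z_i+z_{i'})/2}\operatorname{sech}\frac{\theta(z_i-z_{i'})}4\Big]_{i,i'}.$$
By Cauchy's determinant formula, the matrix of the sech factors has determinant $\prod_{i<i'}e^{-U(z_i-z_{i'})}$. Since $U$ decreases with distance from zero, it follows that
$$\log(M^{-1})_{ii}=z_i+\sum_{i'\ne i}U(z_i-z_{i'})\le z_i+\int_0^LU(z_i-z)\frac{L-z}\omega\,dz\le L+C.$$
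The least eigenvalue of $M$ is at least $1/\operatorname{Tr}M^{-1}$, which proves (a).

(b) First let $\Pi$ project onto the span of the $\varphi_{z_i}$, and put $\varrho=1-1/L$. The function $\Psi(z)=(I-\Pi)\varphi_z$ is analytic in the strip $|\operatorname{Im}z|<\varrho\pi/\theta$. Its norm there is at most $CL$, because $|g(y+i\eta)|\le g(y)/\cos(\eta/2)$. It vanishes at each $z_i$. By the Schwarz lemma,
$$\Psi(z)=\Psi_1(z)\prod_i\tanh\frac{\theta(z-z_i)}{4\varrho},\qquad\|\Psi_1(z)\|_*\le CL.$$
Cauchy's estimate and the product rule give, for real $\ell$,
$$\|\Psi(\ell)\|_*^2+\|\Psi'(\ell)\|_*^2\preceq L^2m^2\max_i\exp\Big(-\sum_{i'\ne i}U\Big(\frac{\ell-z_{i'}}\varrho\Big)\Big).$$

The function $x\mapsto U((\ell-z(x))/\varrho)$ is unimodal. So the sum is at least its integral over $[0,m]$ with two unit intervals removed. Each removed interval contributes $O(\log L)$, since $|z'(x)|\ge\omega/L$ and the singularity of $U$ is logarithmic.

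The integral of $U((\ell-z)/\varrho)(L-z)/\omega$ over $z\in\mathbb R$ equals $\varrho(L-\ell)$. The part $z>L$ is negative. The part $z<0$ is at most one once $\ell\ge\ell_*:=C\log L$. For such $\ell$, the sum is therefore at least $L-\ell-C'\log L$.

Now shift the nodes by $-\ell_*$, which costs a power of $m$, and add the node $0$. This proves the second bound in the minimum. The first holds because $\|\varphi_\ell\|_*$ and $\|\varphi'_\ell\|_*$ are constant. ∎

*Proof.* **(Proof of Theorem 2.1.)** *Lower bound.* Take $m=k+1$, and consider a scheme for which the limit superior is finite. Let $t_0\to\infty$. Since $N_{t+1}/N_t\to1$, we can choose $t_i\ge t_0$ with $N_{t_i}/N_{t_0}\to e^{z_i}$.

Under $\mathbf E_0$, Lemma 3.1 shows that $G_t$ differs from $\sum_j\phi_{\ell_t}(\mu_j)\operatorname{Av}[Z_{D_s,j}]e_j$ by $o(b_t)$ in root mean square. Bessel's inequality and Lemma 3.2 then give
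$$N_{t_i}^{2r}\,\mathbf E_0\|F_{t_i}-G_{t_i}\|^2\ge\operatorname{dist}\big(e^{-z_i/2}(\varphi_{\ell_{t_i}}(\mu_j))_j,\mathcal V\big)^2-o(1).$$
The squared distances of $k+1$ vectors from a $k$-dimensional space sum to at least the least eigenvalue of their Gram matrix. By (4.1), this matrix converges to the one in Lemma 4.1(a). Hence $\mathcal T_k\ge ce^{-L}/m^2$.

*Construction.* Take $m=k-2$. Assign block $s$ to the epoch $q(s)=\lfloor\ell_s\rfloor$. Let $\Pi_q$ be the orthogonal projection onto $V_q=\operatorname{span}\{\phi_{q+z}:z\in\mathcal Z\}$. For a finite combination $\psi=\sum c_i\phi_{l_i}$, write $f_{D,\psi}=\sum c_if_{D,e^{-\theta l_i}}$.

During epoch $q$ we store a linear map $S:V_q\to H_K$, which takes at most $k-1$ functions. Block $s$ adds $n_sf_{D_s,\psi}$ to $S(\psi)$. On passing to epoch $q+1$, we replace $S$ by the restriction of $S\Pi_q$ to $V_{q+1}$. At time $t$, then,
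$$\frac1{N_t}S(\Pi_{q(t)}\phi_{\ell_t})=\operatorname{Av}f_{D_s,\psi_{q(s)}(\ell_t)},\qquad\psi_q(\ell)=\Pi_q\Pi_{q+1}\cdots\Pi_{\lfloor\ell\rfloor}\phi_\ell.$$
Because $0\in\mathcal Z$, the function $\psi_q(\ell)$ is continuous in $\ell$.

The last running average corrects the mean. Let $\tilde\phi_\ell$ interpolate $\phi_\ell$ linearly in $\ell$ on a grid of mesh $e^{-L/2}$. Put
$$E_q(\ell)=\tilde\phi_\ell-\psi_q(\ell),\qquad M_t=\sum_{s\le t}n_sE_{q(s)}(\ell_t),\qquad\chi_t=\frac{M_t-M_{t-1}}{n_t}.$$
We store $\sum_{s\le t}n_sf_{D_s,\chi_s}$ and output
$$F_t=\operatorname{Av}f_{D_s,h_{t,s}},\qquad h_{t,s}=\psi_{q(s)}(\ell_t)+\chi_s.$$
By telescoping, $\operatorname{Av}h_{t,s}=\tilde\phi_{\ell_t}$.

*Error of the filters.* We have
$$I-\Pi_q\cdots\Pi_{q'}=\sum_{i=q}^{q'}\Pi_q\cdots\Pi_{i-1}(I-\Pi_i).$$
With $v=\ell-q$, Lemma 4.1(b) therefore gives
$$\|E_q(\ell)\|_*+\|E_q'(\ell)\|_*\preceq e^{(1/2-r)\ell}(1+v)\min\{1,k^Ce^{(v-L)/2}\}.\tag{4.2}$$
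Epoch $q$ contains at most $e^{q+1}$ observations. Summing over $q$, we obtain, with $\varepsilon=k^{C'}e^{-L}$,
$$e^{-\ell}\sum_{s:\ell_s\le\ell}n_s\big(\|E_{q(s)}(\ell)\|_*^2+\|E_{q(s)}'(\ell)\|_*^2\big)\preceq\varepsilon e^{(1-2r)\ell}.\tag{4.3}$$
Next,
$$\chi_t=E_{q(t)}(\ell_t)+\frac1{n_t}\int_{\ell_{t-1}}^{\ell_t}\sum_{s<t}n_sE_{q(s)}'(\ell)\,d\ell,$$
where the integral is absent for $t=1$. Since $\int_{\ell_{t-1}}^{\ell_t}e^\ell d\ell=n_t$, the bounds (4.2), (4.3) and the Cauchy–Schwarz inequality give $\|\chi_t\|_*^2\preceq\varepsilon d_t$. Consequently,
$$\operatorname{Av}\|h_{t,s}-\phi_{\ell_t}\|_*^2\preceq\varepsilon d_t.\tag{4.4}$$

*Remainders.* All nodes used on block $s$ lie in $[-C_k,\ell_s+C_k]$. For $\psi=\sum c_i\phi_{l_i}$ put $[\psi]_s=\sum|c_i|(N_se^{-l_i})^r$, so that $\sum|c_i|\le C_k[\psi]_s$. Equivalence of norms on $V_0$ and shift invariance give
$$[\psi]_s\le C_kN_s^re^{-q/2}\|\psi\|_*,\qquad\psi\in V_q.$$

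The filter $\chi_s$ is the sum of $(N_s\tilde\phi_{\ell_s}-N_{s-1}\tilde\phi_{\ell_{s-1}})/n_s$, for which $[\,\cdot\,]_s\le C_k$, and one element of each $V_q$ with $q\le q(s)$. That element has norm $\preceq e^qN_s^{-1/2-r}$, because $\|\psi_q(\ell)\|_*+\|\psi'_q(\ell)\|_*\preceq e^{(1/2-r)\ell}$. Thus $[\chi_s]_s\le C_k$ and
$$[h_{t,s}]_s\le C_k\tau^{r-1/2}.$$

By Lemma 3.1, the remainders in $F_t$ now satisfy (3.4). By (4.1) and (3.1), the bound (4.4) also holds for sums over the eigenvalues, up to $o(d_t)$. Finally,
$$|\tilde\phi_{\ell_t}(\mu)-\phi_{\ell_t}(\mu)|\preceq e^{-L/2}\min(1,\lambda_t/\mu)\le e^{-L/2}(\lambda_t/\mu)^\beta.$$
Expanding $F_t$ and $G_t$ by (3.3), we conclude that
$$\mathbf E\|F_t-G_t\|^2\preceq e^{-L}\lambda_t^{2\beta}+\varepsilon d_t/N_t+o(b_t^2).$$
Hence $\mathcal T_k\preceq k^{C'}e^{-L}$. ∎

## 5. Efficiency of the average estimator

The lower bounds use standard normal noise and a truncation of Pinsker's least favorable variances. For small $\eta>0$, let
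$$\sigma_j=\frac{(1-b_tu_j)_+}{N_tb_tu_j}\,1_{\{b_tu_j\ge\eta\}}.\tag{5.1}$$
Then $\sigma_j\le1/(\eta N_t)$, and $w(N_t\sigma_j)=(1-b_tu_j)_+$ whenever $b_tu_j\ge\eta$. By (3.2),
$$\sum_ju_j^2\sigma_j\to\int_\eta^1u(1-u)\,d\nu<1,\qquad\lim_{\eta\to0}\lim_{t\to\infty}\frac{\Omega_{N_t}(\sigma)}{P_t}=1.\tag{5.2}$$

We first recall Pinsker's lower bound, with a proof for our design.

**PROPOSITION 5.1.** *Every estimator based on $N_t$ observations has $\mathcal R_t\ge(1-o(1))P_t$.*

*Proof.* Let $a_j=\sqrt{\sigma_j}U_j$. Here the $U_j$ are independent, with a common smooth, compactly supported density of Fisher information one and second moment sufficiently close to one. Each $u_j^2a_j^2$ is $O(1/d_t)$. By (5.2) and Chebyshev's inequality, with probability $1-o(1)$ uniformly in $j$, the coordinates other than $j$ are such that every possible $a_j$ satisfies the source condition.

Condition on such coordinates. The van Trees inequality [3] bounds the Bayes risk of $a_j$ below by the reciprocal of the sum of the data and prior informations, which is $(N_t+1/\sigma_j)^{-1}$. Sum over $j$ and let $\eta\to0$. ∎

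The next proposition shows that, when blocks are small, a nonlinear scheme does no better than its filters (3.6).

**PROPOSITION 5.2.** *Suppose that $\mathcal R_t=O(b_t^2)$, and that the scheme is linear or $p<1+4\beta/\alpha$. For $\sigma$ as in (5.1),*
$$\mathcal R_t\ge\mathcal L(H_{t,\cdot},\sigma)-o(b_t^2).$$

*Proof.* For a linear scheme, the variance is at least $\mathbf E_0\|F_t\|^2$. By Bessel's inequality, this is at least $N_t^{-1}\operatorname{Av}\|H_{t,s}\|^2$. The coefficient of $a_j$ in $\mathbf E\langle F_t,e_j\rangle$ is $\operatorname{Av}H_{t,s,j}$. Averaging over independent signs $a_j=\pm\sqrt{\sigma_j}$ proves the claim.

Now let $p<1+4\beta/\alpha$. Equivalently, $n_t^2d_t/N_t^2\to0$.

*The prior.* Let $\pi$ be the law of $a_j=\sqrt{\sigma_j}U_j$, where the $U_j$ are independent with an even, positive, continuous density $\zeta$ on $[-1,1]$. Its second moment $\varsigma$ can be taken arbitrarily close to one. For large $t$, the support of $\pi$ satisfies the source condition. Constants in this proof may depend on $\eta$ and $\zeta$.

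The function $\varpi(v)=(\varsigma\zeta(v))^{-1}\int_v^1z\zeta(z)\,dz$ is bounded, even and nonnegative, and it has mean one. Integration by parts gives
$$\mathbf E[U_jm(U_j)]=\varsigma\,\mathbf E[\varpi(U_j)m'(U_j)].\tag{5.3}$$

By (1.2), $F_t$ is a sum of functions of single blocks. Fix $s$ and $j$. Let $Y$ be the $j$th coefficient of the $s$th summand, shifted so that $\mathbf E_0Y=0$. Put
$$V_{s,j}=\operatorname{Var}_0Y+\int\operatorname{Var}_aY\,d\pi,\qquad\xi_j^a=\sum_{(x,y)\in D_s}(y-f_a(x))e_j(x),\qquad f_a=\sum_ia_ie_i.$$
Then $\sum_{s,j}V_{s,j}\le2\mathcal R_t$. We claim that, for both $\pi'=\pi$ and $\pi'=\varpi(U_j)\pi$,
$$\Big|\int\mathbf E_a[Y\xi_j^a]\,d\pi'-\mathbf E_0[Y\xi_j^0]\Big|\le o(1)\sqrt{n_sV_{s,j}},\tag{5.4}$$
uniformly in $s\le t$ and $j$.

*One block cannot detect the prior.* Let $v(x)=(\sqrt{\sigma_i}e_i(x))_i$, and let $M=\sum v(x)v(x)^\top$, summed over the inputs of $D_s$. Since $\sum_i\mu_ie_i(x)^2\le\kappa^2$,
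$$\sup_x\|v(x)\|^2\preceq\frac1{N_t\lambda_t}\preceq\frac{n_t}{N_t}.$$
It follows that
$$\mathbf E\|M\|_{\rm HS}^2\le n_s^2\sum_i\sigma_i^2+n_s\int\|v\|^4d\rho_X\preceq\frac{n_t^2d_t}{N_t^2}\to0.$$

Given the inputs, compare the $\pi'$-mixture of the response laws with the standard normal law. For independent $U,U'$ drawn according to $\pi'$, and $\|M\|_{\rm HS}<1$, their chi-square divergence satisfies
$$1+\chi^2=\mathbf E\exp(U^\top MU')\le\det(I-M^2)^{-1/2}\le(1-\|M\|_{\rm HS}^2)^{-1/2}.$$
The first inequality uses $\mathbf Ee^{zU_i}\le e^{z^2/2}$ to replace $U'$, and then $U$, by Gaussian vectors. We can therefore couple the two response vectors $\mathbf y,\mathbf y^0$ so that the event $B=\{\mathbf y\ne\mathbf y^0\}$ has conditional probability at most $2\|M\|_{\rm HS}$.

*Proof of (5.4).* Let $m(a)=\mathbf E_aY$. Given the inputs, the model is a Gaussian location family, and $\operatorname{Var}_aY$ is bounded on the support of $\pi$. So the score identity $\partial_im=\mathbf E_a[Y\xi_i^a]$ applies. The scores are orthogonal with variance $n_s$, whence $\|\nabla m\|^2\le n_s\operatorname{Var}_aY$.

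The Poincaré inequality for the product measure $\pi$ gives $\operatorname{Var}_\pi m\preceq V_{s,j}$. With $\bar m=\int m\,d\pi$, we get $\mathbf E(Y(\mathbf y)-\bar m)^2\preceq V_{s,j}$. Since $Y(\mathbf y)=Y(\mathbf y^0)$ with probability at least one half, also $\bar m^2\preceq V_{s,j}$. Thus both versions of $Y$ have second moment $\preceq V_{s,j}$.

Given the inputs, each of the two scores in (5.4) is centered normal with variance $\sum e_j(x)^2$. For either score $\xi$,
$$\mathbf E[\xi^21_B]\preceq\mathbf E\Big[\sum e_j(x)^2\,\|M\|_{\rm HS}^{1/2}\Big]\le n_s\big(\sup\|v\|^2+\mathbf E\|M\|_{\rm HS}\big)^{1/2}=o(n_s).$$
For the second inequality, separate the term of $M$ that belongs to $x$.

Outside $B$, the scores differ by $\sum f_a(x)e_j(x)$. Its second moment is at most $n_s^2\sigma_j+n_s\sup\|v\|^2=o(n_s)$. The Cauchy–Schwarz inequality on $B$ and on its complement proves (5.4).

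*Conclusion.* Let $H'_{s,j}$ and $H''_{s,j}$ be $N_t/n_s$ times the integral in (5.4), for the first and second choice of $\pi'$. Bound the variance by the Cramér–Rao inequality. Bound the squared bias by projecting its $j$th coordinate on $U_j$ and using (5.3). This gives
$$\mathcal R_t\ge\varsigma\sum_j\sigma_j(1-\operatorname{Av}H''_{s,j})^2+N_t^{-1}\operatorname{Av}\|H'_s\|^2.$$
By (5.4), both $\operatorname{Av}\|H'_s-H_{t,s}\|^2$ and $\operatorname{Av}\|H''_s-H_{t,s}\|^2$ are $o(d_t)$. Since $\sigma_j\preceq1/N_t$, replacing $H'$ and $H''$ by $H$ costs $o(b_t^2)$. Let $\varsigma\to1$. ∎

*Proof.* **(Proof of Theorem 2.2.)** *Lower bound.* We may assume $\mathcal R_t=O(b_t^2)$. Put $v_i=1+i/(4k)$ for $0\le i\le4k$. Let $t_0\to\infty$ and choose $t_i\ge t_0$ with $b_{t_0}/b_{t_i}\to v_i$. On the coordinates with $1\le b_{t_0}u_j\le2$, define
$$g_i=\big((v_i-b_{t_0}u_j)_+\big)_j.$$
Combine Proposition 5.2 with (3.5), (5.2) and Lemma 3.2, and let $\eta\to0$. We obtain
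$$\frac{\mathcal R_{t_i}}{P_{t_i}}\ge1+\frac c{d_{t_0}}\operatorname{dist}(g_i,\mathcal V)^2-o(1).$$

For odd $i$, the second differences $g_{i-1}-2g_i+g_{i+1}$ are $2k$ hat functions with disjoint supports. By (3.2), each has squared norm at least $cd_{t_0}k^{-3}$ for large $t_0$. Their squared distances from $\mathcal V$ therefore sum to at least $cd_{t_0}k^{-2}$. This sum is $\preceq\sum_i\operatorname{dist}(g_i,\mathcal V)^2$. Hence some $i$ has $\operatorname{dist}(g_i,\mathcal V)^2\ge cd_{t_0}k^{-3}$, as required.

*Upper bound.* Let $\Phi_\ell=((1-b(e^\ell)u_j)_+)_j$. In epoch $q$ use the $k$ nodes $q+6\log(k/i)$, $1\le i\le k$.

For $\ell\ge q$, define a random rounding $\mathsf R_q(\ell)$ as follows. If $\ell$ lies between two adjacent nodes, choose one of them, with probabilities that preserve the mean of $b(e^\ell)$. If $\ell$ exceeds the largest node, choose that node. We use this rounding only through its expectation $\mathsf E$, which is a deterministic convex combination.

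The scheme keeps one function $S(\ell)$ per node. Block $s$ adds $n_s\sum_j\Phi_{\ell,j}\hat a_{s,j}e_j$ to it. A node $\ell$ of epoch $q+1$ is initialized by $\mathsf ES(\mathsf R_q(\ell))$. The output is $N_t^{-1}\mathsf ES(\mathsf R_{q(t)}(\ell_t))$. This is a linear scheme, and its filters are
$$h_{t,s}=\mathsf E\Phi_\Lambda,\qquad\Lambda=\mathsf R_{q(s)}\circ\dots\circ\mathsf R_{q(t)}(\ell_t).$$

For $q\le\ell\le q+6\log k$ we have $|\mathsf R_q(\ell)-\ell|\le12e^{(\ell-q)/6}/k$. Let $C_1$ be a large absolute constant, and first suppose that $\tau\ge(C_1/k)^6$. Induction over the epochs and summation of a geometric series show that no rounding starts beyond the largest node, and that
$$|\Lambda-\ell_t|\le\Delta:=C_1\tau^{-1/6}/k\le1.$$
Thus $\mathsf Eb(e^\Lambda)=b_t$ and $0\le1-h_{t,s,j}\le b_tu_j$. Moreover, $h_{t,s,j}=\Phi_{\ell_t,j}$ unless $|\log(b_tu_j)|\le r\Delta$, and on those coordinates $h_{t,s,j}\le\Delta$. By (3.2),
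$$\|h_{t,s}\|^2\le d_t\big(2/\gamma+C\tau^{-1/2}k^{-3}+o(1)\big).$$

For the remaining blocks, $N_s/e\le e^\Lambda\le k^6N_s\preceq N_t$. Hence $0\le1-h_{t,s,j}\preceq\tau^{-r}b_tu_j$ and $\|h_{t,s}\|^2\preceq d_t$. Using (3.1) and $6(1-r)>3$, we find
$$\mathcal L\big(h,(a_j^2)\big)\le b_t^2(1+Ck^{-3})^2+b_t^2\big(2/\gamma+Ck^{-3}+o(1)\big).$$
Proposition 3.1 completes the proof. ∎

## 6. Finitely many averages suffice for rapidly growing data blocks

A fixed target can be nearly least favorable only around one sample size. We make the scheme exact at that sample size. At all others, the target leaves enough room below $P_t$ to pay for an approximation.

*Proof.* **(Proof of Theorem 2.3.)** *Step 1: estimating the signal energy.* Partition the indices into the bands $\{u_j<e\}$ and $\{e^{\sqrt i}\le u_j<e^{\sqrt{i+1}}\}$, $i\ge1$. Let $\bar u_j$ be the minimum of $u$ over the band of $j$, and now let $\sigma_j$ be the mean of $a^2$ over that band. Then $\sum\bar u_j^2\sigma_j\le1$. Since $\bar u_j/u_j\to1$, (3.2) also holds for $\bar u$. For filters that are constant on bands, $\mathcal L(h,(a_j^2))=\mathcal L(h,\sigma)$.

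Let $J_s$ be the union of the $O(\log^2N_s)$ bands contained in $\{u_j\le N_s^{r+\delta}\}$. Reserve a fraction $1/\log N_s$ of block $s$, and split it into $\lceil\log^2N_s\rceil$ groups of equal size $n'$.

For a band $B\subset J_s$, the vector $Y=(\bar u_jye_j(x))_{j\in B}$ satisfies $\|\mathbf EY\|^2=\sum_B\bar u_j^2\sigma_j\le1$. Since $\beta\ge\frac12$, the function $f_\rho$ is uniformly bounded, so $\operatorname{Cov}Y\le C\bar u^2I$. Also $|B|\preceq\bar u^\gamma$. Within a group, the average of $\langle Y_i,Y_{i'}\rangle$ over $i\ne i'$ is unbiased for $\|\mathbf EY\|^2$, and its variance is at most
$$C\Big(\frac{\bar u^2}{n'}+\frac{\bar u^{4+\gamma}}{n'^2}\Big)\preceq N_s^{-3\delta}.$$
The last step holds for small $\delta$, because $(4+\gamma)r=1+2r$ and the hypothesis on $p$ means $p/(p+1)>\frac12+r$.

Take the median over the groups, add $N_s^{-\delta}$, take the positive part, and divide by $|B|\bar u^2$. This defines $\hat\sigma_{s,j}$ on $B$. Set $\hat\sigma_{s,j}=0$ outside $J_s$, and set $\hat\sigma_s=0$ for the first few blocks. By Chebyshev's inequality and a binomial tail bound,
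$$\hat\sigma_{s,j}\ge\sigma_j\quad(j\in J_s),\qquad\sum_{j\in J_s}\bar u_j^2(\hat\sigma_{s,j}-\sigma_j)\le N_s^{-\delta/2},\tag{6.1}$$
except with a probability that decays faster than any power of $N_s$.

Let $\Gamma(v)=\int_0^vu(1-u)\,d\nu$ on $[0,1]$, and define $v_*$ by $\Gamma(v_*)=\frac12$. Let $\hat u_s$ be the least $v$ with $\sum_{\bar u_j\le v}\bar u_j^2\hat\sigma_{s,j}\ge\frac12$. Define $T_s$ by $b(T_s)\hat u_s=v_*$, and put $T_s=\infty$ if no such $v$ exists. This is the block's estimate of the hardest sample size.

*Step 2: the scheme.* Fix an integer $m\ge2$. Write $y_j=N_s\hat\sigma_{s,j}$ and
$$g_{s,j}(T)=\sqrt{\frac{N_t}T}\;w(T\hat\sigma_{s,j})\Big(\frac{(1-N_s/T)_+}{1+y_j}\Big)^m,\qquad g_s(\infty)=0.$$
Use the estimator of Proposition 3.1, with $\hat a_s$ computed from the unreserved observations and with filters
$$h_{t,s}=w(N_t\hat\sigma_s)-g_s(N_t)+g_s(T_s).$$
The first two terms combine to
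$$\frac{y_j}{1+y_j}\sum_{i<m}\Big(\frac{1-N_s/N_t}{1+y_j}\Big)^i,$$
a polynomial in $1/N_t$ of degree less than $m$. The last term is $\sqrt{N_t}$ times a function of block $s$. So $F_t$ is a combination of $m+1$ running sums, with coefficients $N_t^{-1},\dots,N_t^{-m}$ and $N_t^{-1/2}$. It is an $(m+1)$-average scheme. Also $|h_{t,s,j}|\le2\tau^{-1/2}$.

For the analysis, replace $\hat\sigma_s$ by $\sigma1_{J_s}$ whenever (6.1) fails. In root mean square, this changes $F_t$ by at most
$$CN_t^{-1/2}\sum_sN_s^C\,\mathbf P(\text{(6.1) fails for }s)^{1/2}=o(b_t).$$
Condition on the reserved observations. By Propositions 3.1 and 5.1, it remains to prove that (6.1) implies $\mathcal L(h,\sigma)\le(1+o(1))P_t$. By (3.5),
$$\mathcal L(h,\sigma)\le\Omega_{N_t}(\sigma)+2Q_1+2Q_2,\tag{6.2}$$
where
$$Q_1=Q\big(w(N_t\hat\sigma_s)-w(N_t\sigma),\sigma\big),\qquad Q_2=Q\big(g_s(T_s)-g_s(N_t),\sigma\big).$$

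*Step 3: the two errors.* For any nonnegative sequence $\sigma'$ and any $T>0$,
$$\Omega_T(\sigma')\preceq\Big(\sum_j\bar u_j^2\sigma_j'\Big)^{1-2r}T^{-2r}.\tag{6.3}$$
To see this, bound the terms with $\bar u_j\le v$ by $1/T$ and the others by $\sigma'_j$, and optimize $v$.

Jensen's inequality, (3.5), (6.1) and the subadditivity of $w$ give
$$Q_1\le\operatorname{Av}\Big[\Omega_{N_t}\big((\hat\sigma_s-\sigma)1_{J_s}\big)+\sum_{j\notin J_s}\sigma_j\Big].$$
The last sum is $\preceq N_s^{-2r-2\delta}$. So $Q_1=o(b_t^2)$ by (6.3) and (3.1).

Put $z=N_s/T$. Both $|g_{s,j}(T)|$ and $|T\partial_Tg_{s,j}(T)|$ are at most
$$\bar g_j=\sqrt{N_t/T}\;w(T\hat\sigma_{s,j})(1+mz)(1-z)_+^{m-1}(1+y_j)^{-m}.$$
By (6.3), uniformly in $T$ and $m$,
$$\frac1{N_t}\sum_j(1+y_j)^{2m}\bar g_j^2\preceq N_s^{-2r}z^{2r}(1+mz)^2(1-z)_+^{2m-2}\preceq(m\tau)^{-2r}b_t^2.$$
On $J_s$ we have $\sigma_j\le y_j/(\tau N_t)$, and outside $J_s$ we have $\bar g_j=0$. Hence
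$$\sum_j\sigma_j\bar g_j^2\preceq m^{-2r}\tau^{-1-2r}b_t^2.$$

Let $\Delta_s=\min\{1,|\log(T_s/N_t)|\}$. If $\Delta_s<1$, integrate the derivative bound in $\log T$. Otherwise, bound $g_s(T_s)$ and $g_s(N_t)$ separately. Minkowski's inequality and then the Cauchy–Schwarz inequality yield
$$Q_2\preceq m^{-2r}b_t^2\Big(\big(\operatorname{Av}[\Delta_s\tau^{-1/2-r}]\big)^2+\operatorname{Av}[\Delta_s^2\tau^{-2r}]\Big)\preceq m^{-2r}b_t^2\operatorname{Av}[\Delta_s^2\tau^{-1/2-r}].\tag{6.4}$$

*Step 4: the room below $P_t$.* Put $v_j=b_t\bar u_j$ and $x_j=N_t\sigma_j$, and define
$$\mathfrak s=\frac1{d_t}\sum_j(1+x_j)\big((1-v_j)_+-w(x_j)\big)^2.$$
Apply (3.5) to the filter $(1-v_j)_+$, used on every block. Its squared bias is at most $b_t^2$, so (3.2) gives
$$\Omega_{N_t}(\sigma)+\mathfrak s\,b_t^2\le(1+o(1))P_t.\tag{6.5}$$

For $v_j\le1$,
$$\bar u_j^2\sigma_j-\frac{v_j(1-v_j)}{d_t}=\frac{v_j(1+x_j)}{d_t}\big(w(x_j)-(1-v_j)\big).$$
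Since $d_t^{-1}\sum_{v_j\le1}v_j^2(1+x_j)\preceq1$, the Cauchy–Schwarz inequality and (3.2) give
$$\sup_{v\le1}\Big|\sum_{v_j\le v}\bar u_j^2\sigma_j-\Gamma(v)\Big|\le C\sqrt{\mathfrak s}+o(1).$$

Fix $\eta>0$. For large $t$, every block with $\tau\ge\eta$ has $J_s\supset\{v_j\le1\}$. By (6.1), the last display then holds with $\hat\sigma_s$ in place of $\sigma$. If its right side is below a small constant, $\Gamma'(v_*)>0$ implies
$$|b_t\hat u_s-v_*|\le C\sqrt{\mathfrak s}+o(1).$$
Because $(T_s/N_t)^r=b_t\hat u_s/v_*$, this gives $\Delta_s\le C\sqrt{\mathfrak s}+o(1)$. If the right side is not small, the same bound follows from $\Delta_s\le1$.

By (3.1), the blocks with $\tau<\eta$ contribute $O(\eta^{1/2-r})$ to the last average in (6.4). Letting $\eta\to0$, we obtain
$$2Q_2\le C_2m^{-2r}\mathfrak s\,b_t^2+o(b_t^2),$$
with $C_2$ independent of $m$. Choose $m$ so that $C_2m^{-2r}\le1$. Then (6.2) and (6.5) give $\mathcal L(h,\sigma)\le(1+o(1))P_t$. The theorem holds with $k_0=m+1$. ∎

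## REFERENCES

[1] S.Yu. Efromovich and M.S. Pinsker, *Learning algorithm for nonparametric filtering*, Autom. Remote Control, 45:1434–1440, 1984.

[2] T. Ganelius, *Rational approximation in the complex plane and on the line*, Ann. Acad. Sci. Fenn. Ser. A I Math., 2:129–145, 1976.

[3] R.D. Gill and B.Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1:59–79, 1995.

[4] P. Hall and P. Patil, *On the efficiency of on-line density estimators*, IEEE Trans. Inform. Theory, 40(5):1504–1512, 1994.

[5] B.L. Ho and R.E. Kalman, *Effective construction of linear state-variable models from input/output functions*, Regelungstechnik, 14:545–548, 1966.

[6] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[7] E. Kong and Y. Xia, *On the efficiency of online approach to nonparametric smoothing of big data*, Statist. Sinica, 29:185–201, 2019.

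[8] N. Le Roux, *Anytime tail averaging*, arXiv:1902.05083, 2019.

[9] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statist. Probab. Lett., 127:111–119, 2017.

[10] A. Mokkadem, M. Pelletier, and Y. Slaoui, *The stochastic approximation method for the estimation of a multivariate probability density*, J. Statist. Plann. Inference, 139:2459–2478, 2009.

[11] D.J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11:11–14, 1964.

[12] M.S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Inf. Transm., 16(2):120–133, 1980.

[13] M. Quan and Z. Lin, *Optimal one-pass nonparametric estimation under memory constraint*, arXiv:2208.08668, 2022.

[14] S. Smale and D.-X. Zhou, *Learning theory estimates via integral operators and their approximations*, Constr. Approx., 26:153–172, 2007.

[15] H. Sun and Q. Wu, *Optimal rates of distributed regression with imperfect kernels*, J. Mach. Learn. Res., 22, 2021.

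[16] J.A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8:1–230, 2015.

[17] Y. Yang and F. Yao, *Online estimation for functional data*, J. Amer. Statist. Assoc., 118:1630–1644, 2023.

[18] Y. Zhang, J.C. Duchi, and M.J. Wainwright, *Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates*, J. Mach. Learn. Res., 16:3299–3340, 2015.

[19] X. Zheng, H. Sun, and Q. Wu, *Regularized least square kernel regression for streaming data*, Commun. Math. Sci., 19(6):1533–1548, 2021.
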